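# Exact Shapley Values for Mean Width in 3-D Require Cubic Time on the Real RAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan (2020) computes the Shapley values of $n$ points in 3-D, with the mean width of the convex hull as the characteristic function, in $O(n^3\log^2 n)$ time on a real RAM. We ask whether the exponent 3 is necessary, and we prove that it is, without any complexity hypothesis. Computing all $n$ values exactly takes $\Omega(n^3)$ operations on almost every real input. This holds even if branching is free and every $C^2$ function of a bounded number of real arguments costs one operation.

We then determine the complexity, in any fixed dimension $d\ge2$, for each intrinsic volume $V_j$ with $1\le j\le d-1$. For points in general position it is $\Theta(n^d)$ on a real RAM with elementary functions and solid angles of simplicial cones. If arbitrary $C^d$ operations of bounded arity are allowed, the lower bound is $\Omega(n^d)$ for even $d-j$ and $\Omega(n^d/\log n)$ for odd $d-j$. The proofs show that the mixed partial derivatives of the Shapley values contain more independent numbers than a short computation can supply.

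**Keywords:** Shapley value, mean width, intrinsic volumes, lower bounds, real RAM

## 1 Introduction

The Shapley value divides the size of a convex hull among the points that span it. Consider $n$ points in 3-D, and measure size by mean width. The hull can be computed in $O(n\log n)$ time, and the division consists of only $n$ numbers. Nevertheless, the algorithm of Tan [16] spends more than cubic time on it. In this paper we ask whether this cost is inherent.

Formally, let $N\subset\mathbb R^d$ be a set of $n$ points, and let $v:2^N\to\mathbb R$ satisfy $v(\emptyset)=0$. Write $P(\pi,p)$ for the set of predecessors of $p$ in a uniformly random ordering $\pi$ of $N$. The *Shapley value* of $p$ in the game $v$ is
$$\phi(p)=\mathbb E_\pi\big[v(P(\pi,p)\cup\{p\})-v(P(\pi,p))\big].$$

The natural measures of size are the *intrinsic volumes* $V_0,\dots,V_d$. Up to constant factors, $V_1$ is the mean width, $V_{d-1}$ is the surface area and $V_d$ is the volume. The function $V_0$ equals 1 on nonempty convex bodies. By Hadwiger's theorem, these functions span the continuous valuations that are invariant under rigid motions [13]. We abbreviate $V_j(\operatorname{conv}S)$ to $V_j(S)$ and study all the games
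$$v(S)=\sum_{j=0}^d\lambda_jV_j(S),\qquad \lambda_j\in\mathbb R. \tag{1}$$

**Related work.** Cabello and Chan [3] compute the Shapley values for the area and the perimeter of a planar convex hull in $O(n^2)$ time. Tan [16] obtains $O(n^3\log^2n)$ time for mean width in 3-D. He notes the extensions $O(n^d\log^2 n)$ for $V_{d-2}$ and $O(n^d)$ for $V_{d-1}$, and asks for algorithms for the other intrinsic volumes. Both papers compute exact values on a unit-cost real RAM. We know of no lower bound stated for these problems.

The closest lower bounds count radicals. Shamos and Yuval [14] show that the mean distance among $n$ planar points needs quadratically many square roots. Grigoriev, Singer and Yao [6] show that exponentials and logarithms do not help to compute sums of independent radicals. For machines with elementary functions, their theorem essentially covers the case $j=d-1$ below, and our Theorem 7 adapts it to solid angles. Such arguments do not give a cubic bound for mean width in 3-D, whose formula needs only $O(n^2)$ square roots. They also depend on the instruction set.

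Our treatment of arbitrary instructions combines three older ideas. Counting Taylor coefficients of a superposition goes back to Hilbert's thirteenth problem [7], and Ostrowski [12] used differential algebra to rule out superpositions for an explicit function. Bounding circuit size by a transcendence degree goes back to Motzkin and Belaga (see [2]). Measuring the rational span of products is due to Shoup and Smolensky [15], and has been applied to matrices of square roots of primes (see [9, 10]). Derivatives have also been used recently in lower bounds for transformers with $\exp$ and $\ln$ gates [17].

**Our contributions.** We prove that computing all Shapley values for mean width in 3-D exactly takes $\Omega(n^3)$ operations on almost every real input. Tan's algorithm is therefore optimal in its model up to the factor $\log^2 n$.

The bound holds for every instruction set consisting of $C^2$ functions of bounded arity. For example, it would not help to have a constant-time instruction for the mean width of any hundred points in general position. Some smoothness is necessary, since $O(n^2)$ continuous operations suffice on bounded inputs (Section 5).

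In any fixed dimension $d\geq 2$ we obtain the tight bound $\Theta(n^d)$ for every game (1) that is not a combination of $V_0$ and $V_d$. Here the points are in general position, and the machine has elementary functions and solid angles. Solid angles are needed as a separate instruction only for $d\ge5$. This answers Tan's question with an optimal algorithm. With arbitrary $C^d$ instructions of bounded arity, the lower bound loses at most a factor $\log n$. All our lower bounds concern exact real output, and say nothing about approximation or bit complexity.

In 3-D the idea is as follows. Differentiate $\phi(p)$ once with respect to a point $q$ and once with respect to a point $r$. Up to algebraic terms and factors, what remains is $p$'s share of the exterior angle at the edge $qr$. We show that about $n^3/4$ of these shares are algebraically independent. By the chain rule, however, all second derivatives of a computation with $s$ steps are integer polynomials in $O(s)$ numbers. In higher dimension, Schläfli's formula reduces every intrinsic volume to one of two cases, according to the parity of $d-j$.

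## 2 Preliminaries

**Assumptions.** The dimension $d\ge2$ is fixed and $n\ge d+1$. The input is the vector $x\in\mathbb R^{dn}$ of all coordinates, and $x_G$ denotes the coordinates of the points of $G\subseteq N$. *General position* means that any $d+1$ points are affinely independent.

The inputs in general position have full measure and form a countable union of open balls. Throughout, $X$ is such a ball. On $X$, the orientation of each $(d+1)$-tuple is constant, and hence so is the face lattice of each $\operatorname{conv}S$.

Let $\mathcal M$ be the field of quotients of complex-valued analytic functions on $X$. It contains the rational functions $\mathbb C(x)$. An element whose partial derivatives all vanish lies in $\mathbb C$. We call an element *algebraic* if it is algebraic over $\mathbb C(x)$. The symbol $\partial$ denotes the derivative with respect to one input coordinate.

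**Random permutations.** For disjoint $F,B\subseteq N$ with $F\neq\emptyset$, let $g_{F,B}(S)$ be 1 if $F\subseteq S$ and $S\cap B=\emptyset$, and 0 otherwise. The following count is used in [3, 16].

**Lemma 1.** *Let $f=|F|$ and $\ell=|B|$. In the game $g_{F,B}$, a player in $F$ has Shapley value $\frac{(f-1)!\,\ell!}{(f+\ell)!}$. A player in $B$ has Shapley value $-b_f(\ell)$, where*
$$b_f(\ell)=\frac{f!\,(\ell-1)!}{(f+\ell)!}.$$
*All other players have value 0. The function $b_f$ is strictly decreasing on $\ell\ge1$.*

*Proof.* A player $p\in F\cup B$ changes the payoff exactly when it follows all of $F\setminus\{p\}$ and precedes all of $B\setminus\{p\}$. The change is $+1$ for $p\in F$ and $-1$ for $p\in B$. Counting the orderings of $F\cup B$ gives the values. Finally, $b_f(\ell+1)/b_f(\ell)=\ell/(f+\ell+1)<1$. ∎

**Intrinsic volumes.** For a nonempty $G\subseteq N$, let $\Delta_G$ be the Gram determinant of the vectors from one point of $G$ to the others. It is a polynomial in $x_G$, and the simplex $G$ has volume $\operatorname{vol}(G)=\sqrt{\Delta_G}/(|G|-1)!$.

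Let $1\le|F|\le d$ and $o\in F$. Let $F^\perp$ be the space of vectors orthogonal to the affine hull of $F$. For $\nu\in F^\perp$, put $B(F,\nu)=\{q\in N:\langle\nu,q-o\rangle>0\}$. Define
$$\gamma(F,S)=\mathbb E_\nu\big[g_{F,B(F,\nu)}(S)\big], \tag{2}$$
where $\nu$ is a uniformly random unit vector of $F^\perp$. If $F$ is the vertex set of a face of $\operatorname{conv}S$, this is the *exterior angle* at that face. Otherwise it is zero. The standard formula for polytopes [13, Section 4.2] reads
$$V_j(S)=\sum_{|F|=j+1}\operatorname{vol}(F)\,\gamma(F,S),\qquad 1\le j\le d-1. \tag{3}$$
We write $a_p(F)$ for the Shapley value of $p$ in the game $S\mapsto\gamma(F,S)$.

The *solid angle* $\angle C$ of a cone $C$ is the fraction of the unit ball of its linear span that it occupies. We use Schläfli's formula [11] in the following normalized form. If a pointed polyhedral cone $C$ moves smoothly and keeps its combinatorial type, then $\angle C$ is smooth and
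$$d\angle C=\sum_{C'}\angle C'\,\frac{d\theta(C')}{2\pi}.$$
Here $C'$ ranges over the faces of codimension two, and $\theta(C')$ is the dihedral angle at $C'$.

**Lemma 2.** *The functions $\gamma(G,S)$ are analytic on $X$ and have the following properties.*

*(a) If $G'=G\cup\{q,r\}$ has $|G|+2\le d+1$ points, then $\partial\gamma(G,G')\in\mathbb R(x_{G'})\sqrt{\Delta_G\Delta_{G'}}$.*

*(b) If $|G|=d$, then $\gamma(G,S)$ is constant.*

*(c) If $|G|=d-1$, then $\partial\gamma(G,S)\in\mathbb R(x)\sqrt{\Delta_G}$. This derivative is zero when $|S|\le d$.*

*(d) If $|G|\le d-2$, then*
$$\partial\gamma(G,S)=\sum_{G'\supset G,\ |G'|=|G|+2}\gamma(G',S)\,\partial\gamma(G,G').$$

*Proof.* (a) Let $o\in G$. Let $q',r'$ be the projections of $q-o$ and $r-o$ onto $G^\perp$, and let $\omega$ be the angle between them. Then
$$\gamma(G,G')=\frac{\pi-\omega}{2\pi},\qquad \cot\omega=\langle q',r'\rangle\sqrt{\Delta_G/\Delta_{G'}}.$$
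The inner product is rational in $x_{G'}$. The claim follows from $\partial\omega=-\partial(\cot\omega)/(1+\cot^2\omega)$.

(b) There are only two vectors $\nu$ in (2), and their sets $B(G,\nu)$ are constant on $X$.

(c) If $G$ is not a face, or if $|S|\le d$, the angle is one of the constants $0,\frac12,1$. Otherwise $G$ lies in two facets $G\cup\{q\}$ and $G\cup\{r\}$, and $\gamma(G,S)=\gamma(G,G')$ with $G'=G\cup\{q,r\}$. Apply (a), noting that $\Delta_{G'}$ is the square of a determinant because $|G'|=d+1$.

(d) If $G$ is not a face, then neither is any $G'$, and both sides vanish. Otherwise $\gamma(G,S)$ is the solid angle of the normal cone of $G$, taken parallel to the affine hull of $S$. This cone is pointed. Its faces of codimension two are the normal cones of the faces $G'=G\cup\{q,r\}$. The two facets of the cone that meet there have outer normals $q'$ and $r'$. Thus the dihedral angle is $\pi-\omega=2\pi\gamma(G,G')$, and Schläfli's formula gives the claim.

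Analyticity follows from (a)–(d) by downward induction on $|G|$. ∎

**Algebraic independence.** We need two facts.

**Lemma 3.** *Let $2\le u\le d$. The products $\prod_{G\in I}\sqrt{\Delta_G}$, where $I$ ranges over all families of $u$-element subsets of $N$, are linearly independent over $\mathbb C(x)$.*

*Proof.* By Kummer theory, it suffices to show that no nonempty product $\prod_{G\in I}\Delta_G$ is the square of a polynomial.

Choose $G\in I$ and $t\in G$, and fix all points except $t$ in general position. The flats $\operatorname{aff}(G'\setminus\{t\})$ with $t\in G'\in I$ are distinct and have dimension $u-2$. So some point $z$ of $\operatorname{aff}(G\setminus\{t\})$ lies in none of the others. Place $t$ at $z+\xi e+\eta e'$, where $e,e'$ are orthonormal and orthogonal to this flat.

Then $\Delta_G$ is a nonzero constant times $\xi^2+\eta^2$, and every other factor is nonzero at $\xi=\eta=0$. Hence $\xi+i\eta$ divides the product exactly once. ∎

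**Theorem 4** (Ax [1, Theorem 3], applied in $\mathcal M$). *Let $y_1,\dots,y_m$ be complex-valued analytic functions on $X$ that are linearly independent over $\mathbb Q$ modulo constants. Then the transcendence degree of $\mathbb C(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})$ over $\mathbb C$ is at least $m$ plus the rank of their Jacobian matrix.*

## 3 Machines with Smooth Operations

Before turning to Shapley values, we define the model and prove the general bounds that we will use.

A *$C^r$ circuit of arity $k$* is an acyclic network of input nodes and gates, with designated output nodes. Each gate applies an arbitrary real $C^r$ function, defined on an open set, to at most $k$ earlier nodes. Constants are gates without arguments. The *size* is the number of gates. The circuit computes a $C^r$ map on the open set of inputs at which all its gates are defined.

A *$C^r$ machine of arity $k$* consists of a countable family of such circuits for each $n$. Its *cost* on an input is the least size of a circuit in the family that gives the correct output there.

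This cost bounds from below, up to a constant factor, the time of every correct run of a real RAM with the same instructions. Indeed, a run determines a circuit once we fix its comparison outcomes, memory addresses, random bits and results of the floor function. There are only countably many possibilities. A call at a boundary point, such as $\sqrt0$ or $\arccos1$, is replaced by a constant.

The *standard machine* is the real RAM with real constants, arithmetic, roots, $\exp$, $\log$, and trigonometric functions and their inverses. It also has an instruction for the solid angle of the cone spanned by at most $d-1$ linearly independent vectors of $\mathbb R^d$. For $d\le4$ this instruction is redundant, since the area of a spherical triangle is its angle excess. The circuits of this machine are called *standard*. They are analytic and have bounded arity.

A countable union of null sets is null. So to bound the cost on almost every input, it suffices to bound the size of any circuit that is correct on a subset of positive measure of some ball $X$.

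**Lemma 5.** *Consider a $C^r$ circuit of arity $k$ and size $s$, and let $K=\binom{k+r}{r}-1$. At each input in its domain there are at most $Ks$ real parameters with the following property. Every partial derivative of order $m\in\{1,\dots,r\}$ of every node is an integer polynomial in the parameters, of degree at most $m$ in each.*

*Proof.* Take as parameters the partial derivatives of orders $1,\dots,r$ of each gate function, evaluated at the arguments that the gate receives. We use induction along the circuit. Derivatives of input nodes are 0 or 1.

By the chain rule, a derivative of order $m$ of a gate's output is a sum of products. Each product consists of one parameter of that gate and of derivatives of earlier nodes, whose orders are positive and add up to $m$. It therefore has degree at most 1 in each parameter of the gate, and at most $m$ in each earlier parameter. ∎

**Theorem 6.** *Let $\Phi$ be an analytic map on $X$, and let $y_1,\dots,y_M$ be partial derivatives of order $r\geq1$ of its components. Suppose that a $C^r$ circuit of arity $k$ and size $s$ outputs $\Phi(x)$ on a set of positive measure. Let $K$ be as in Lemma 5.*

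*(a) If the functions $y_i$ are algebraically independent over $\mathbb Q$, then $Ks\ge M$.*

*(b) If the $2^M$ functions $\prod_{i\in I}y_i$, for $I\subseteq\{1,\dots,M\}$, are linearly independent over $\mathbb Q$, then $Ks\ge M/\log_2(rM+1)$.*

*Proof.* Let $\Psi$ be the map computed by the circuit, and let $E$ be the set where $\Psi=\Phi$. For a $C^1$ function $h$, the set $\{h=0,\ \nabla h\ne0\}$ is a $C^1$ hypersurface and so has measure zero. Apply this to the components of $\Psi-\Phi$, and then successively to their derivatives up to order $r-1$. It follows that $\Psi$ and $\Phi$ have the same derivatives up to order $r$ at almost every point of $E$.

Next consider a polynomial $Q$ with rational coefficients. The analytic function $Q(y_1,\dots,y_M)$ vanishes either identically or only on a null set. There are countably many such $Q$. We can therefore choose $x\in E$ at which the derivatives agree, and at which the numbers $y_i(x)$ satisfy only those polynomial relations over $\mathbb Q$ that the functions $y_i$ satisfy. Apply Lemma 5 at $x$.

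In case (a), a field generated over $\mathbb Q$ by at most $Ks$ numbers contains $M$ algebraically independent numbers. So $Ks\ge M$.

In case (b), each product is an integer polynomial of degree at most $rM$ in each parameter. The products thus lie in the rational span of at most $(rM+1)^{Ks}$ monomials. So $2^M\le(rM+1)^{Ks}$. ∎

For standard circuits we can count square roots without losing a logarithm, in the manner of [6, 14].

**Theorem 7.** *Let $\Phi$ be an analytic function on $X$. Suppose that the field generated over $\mathbb C(x)$ by its derivatives of all orders contains square roots of $M$ rational functions, no nonempty product of which is a square in $\mathbb C(x)$. Then a standard circuit that outputs $\Phi(x)$ on a set of positive measure has size $\Omega(M)$.*

*Proof.* By analyticity, we may shrink $X$ so that the circuit is defined and correct on all of $X$. Starting from $\mathbb C(x)$, we build a tower of subfields of $\mathcal M$, each closed under differentiation. Each step from $L$ to $L(y)$ has one of two types:

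- (I) $\partial y\in L$ for every $\partial$;
- (E) $y\neq 0$ and $\partial y/y\in L$ for every $\partial$.

Each gate needs $O(1)$ steps. Arithmetic needs none. Roots, $e^h$ and $e^{ih}$ have type (E), and the last of these gives the trigonometric functions. Logarithms and inverse trigonometric functions have type (I), after at most one square root is adjoined.

The solid angle of a simplicial cone equals $\gamma(\{0\},S)$, where $S$ consists of $0$ and the negatives of the dual basis of the generators in their span. The coordinates of $S$ are rational in the generators. We adjoin $\sqrt{\Delta_G}$ for all nonempty $G\subseteq S$, and then the angles $\gamma(G,S)$ in order of decreasing $|G|$. By Lemma 2 and the chain rule, each angle has type (I).

The last field contains $\Phi$, and hence the $M$ square roots. For a field $L$ in the tower, consider the nonzero elements of $\mathbb C(x)$ that are squares in $L$, modulo the squares of $\mathbb C(x)$. They form a vector space over $\mathbb F_2$. Its dimension is 0 at the start and at least $M$ at the end. We show that one step raises it by at most 1.

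If $y$ is transcendental over $L$, then $L$ is algebraically closed in $L(y)$, and the dimension does not change. Now let $y$ have finite degree $m$ over $L$. The derivations extend uniquely to a Galois closure and commute with its automorphisms.

In type (I), all derivatives of $my-\operatorname{Tr}(y)$ vanish, so $y\in L$. In type (E), all derivatives of $y^m/\operatorname{Norm}(y)$ vanish, so $y^m\in L$. The extension is then cyclic and has at most one quadratic subextension. Consequently, if two nonsquares of $L$ become squares in $L(y)$, their product is already a square in $L$. ∎

## 4 The Complexity of Shapley Values for Intrinsic Volumes

### 4.1 Classification of Cases

For $U\subseteq N$, let $D_U$ denote an operator $\prod_{t\in U}\partial_t$, where $\partial_t$ differentiates with respect to one chosen coordinate of $t$. Applied to (3), it leaves only the angles at faces that contain $U$.

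**Lemma 8.** *Let $1\le j\le d-1$ and $|U|\le d$. For every $S\subseteq N$, we have on $X$*
$$D_UV_j(S)=\sum_G c_G\,\gamma(G,S)+e_S .$$
*The sum is over the sets $G\supseteq U$ with $j+1\le|G|\le d$ and $|G|\equiv j+1\pmod2$. Each coefficient $c_G$ lies in $\mathbb R(x_G)\sqrt{\Delta_G}$ and does not depend on $S$. The remainder $e_S$ lies in $\mathbb R(x)$ and is zero when $|S|\le d$. If $U$ itself is in the range of summation, then $c_U=D_UV_j(U)$.*

*Proof.* We use induction on $|U|$. For $U=\emptyset$, use (3). For the inductive step, apply $\partial_t$ with $t\notin U$. The remainder keeps its properties. A term $c_G\gamma(G,S)$ produces two terms.

The first is $(\partial_tc_G)\gamma(G,S)$. Its coefficient has the required form and vanishes unless $t\in G$.

The second is $c_G\,\partial_t\gamma(G,S)$, to which we apply Lemma 2. If $|G|=d$, it is zero. If $|G|=d-1$, it is rational and vanishes when $|S|\le d$, so we add it to the remainder. If $|G|\le d-2$, it is a combination of the angles $\gamma(G',S)$ with $G'\supset G$ and $|G'|=|G|+2$. The coefficient of $\gamma(G',S)$ is
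$$c_G\,\partial_t\gamma(G,G')\in\mathbb R(x_{G'})\sqrt{\Delta_{G'}}.$$
It does not depend on $S$, and it vanishes unless $t\in G'$. This completes the induction.

For the last claim take $S=U$. Then $\gamma(U,U)=1$, all other angles in the sum vanish, and $e_U=0$. ∎

We now split the game (1) by parity. For $u\in\{d-1,d\}$, let
$$w_u=\sum_{\substack{1\le j\le u-1\\ j\equiv u-1\ (\mathrm{mod}\ 2)}}\lambda_jV_j .$$
Then $v=\lambda_0V_0+w_{d-1}+w_d+\lambda_dV_d$. Unless $v$ is a combination of $V_0$ and $V_d$, at least one of the following holds.

- **Case 1:** Some coefficient of $w_{d-1}$ is nonzero. This includes mean width in 3-D.
- **Case 2:** Some coefficient of $w_d$ is nonzero. This includes surface area.

The value $\phi(p)$ is a fixed linear combination of the numbers $v(S)$. On $X$, the functions $V_0(S)$ and $V_d(S)$ are polynomials. So Lemma 8 and Lemma 2(b) give, for $|R|=d-1$ and $|T|=d$,
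$$D_R\phi(p)=\big(D_Rw_{d-1}(R)\big)\,a_p(R)+(\text{an algebraic function}), \tag{4}$$
$$D_T\phi(p)=\big(D_Tw_d(T)\big)\,a_p(T)+(\text{a rational function}). \tag{5}$$
In both equations, the coefficient $D_Uw_u(U)$ lies in $\mathbb R(x)\sqrt{\Delta_U}$. We must check that it can be made nonzero.

**Lemma 9.** *Suppose that some coefficient of $w_u$ is nonzero, and let $|U|=u$. Then the coordinates in $D_U$ can be chosen so that $D_Uw_u(U)$ is not identically zero on $X$.*

*Proof.* The function $h(z_1,\dots,z_u)=w_u(\{z_1,\dots,z_u\})$ is continuous on $(\mathbb R^d)^u$ and analytic on the affinely independent tuples. Consider the mixed difference
$$\delta(z^0,z^1)=\sum_{\varepsilon\in\{0,1\}^u}(-1)^{u-|\varepsilon|}\,h(z_1^{\varepsilon_1},\dots,z_u^{\varepsilon_u}),$$
where $|\varepsilon|$ is the number of ones in $\varepsilon$.

Suppose that every $D_Uh$ vanishes on some open set of independent tuples. For $z^0,z^1$ near a point of this set, $\delta$ is an integral of a linear combination of these derivatives. So $\delta$ vanishes on an open set.

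The dependent tuples form an algebraic set of codimension $d-u+2\ge2$. Hence the pairs $(z^0,z^1)$ for which all $2^u$ tuples are independent form a connected dense open set, on which $\delta$ is analytic. Thus $\delta$ vanishes there, and by continuity it vanishes everywhere.

Let $j$ be the smallest index with a nonzero coefficient in $w_u$. Take $z_t^0=0$ and $z_t^1=e_{\min(t,j)}$, where $e_1,\dots,e_d$ is the standard basis. A term $h(\cdot)$ equals $\lambda_j/j!$ if all of $0,e_1,\dots,e_j$ occur in its tuple. Otherwise the hull has dimension less than $j$, and the term is zero.

All these points occur exactly when $\varepsilon_1=\dots=\varepsilon_{j-1}=1$ and the remaining $u-j+1$ bits are not all equal. The signs of all patterns of the remaining bits add up to zero. Since $u-j+1$ is even, the two constant patterns both have sign $+1$. Therefore $\delta=-2\lambda_j/j!\ne0$, a contradiction. ∎

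From now on, $D_U$ is chosen as in Lemma 9.

### 4.2 Handling Case 1

Here $d\ge3$. Fix $R\subset N$ with $|R|=d-1$, and project onto the plane $R^\perp$ so that $R$ maps to the origin. Let $q_0,\dots,q_{m-1}$ be the other $m=n-d+1$ points, and let $\alpha_q$ be the polar angle of $q$ measured from $q_0$. We choose these angles continuously on $X$. By general position they are distinct modulo $\pi$. We number the points in increasing order of their angles reduced to $[0,\pi)$.

Up to sign and a multiple of $2\pi$, each $\alpha_q$ with $q\ne q_0$ is the angle $\omega$ in the proof of Lemma 2, for $G=R$ and $G'=R\cup\{q_0,q\}$. Hence
$$e^{i\alpha_q}\text{ is algebraic}\qquad\text{and}\qquad\partial\alpha_q\in\mathbb R(x)\sqrt{\Delta_R}. \tag{6}$$

Let $B(\theta)=\{q:\cos(\theta-\alpha_q)>0\}$ and $b=b_{d-1}$. For $p\notin R$, equation (2) and Lemma 1 give
$$2\pi a_p(R)=-\int_{\{\theta\,:\,p\in B(\theta)\}}b(|B(\theta)|)\,d\theta. \tag{7}$$
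The set $B(\theta)$ changes only at the directions $\alpha_q\pm\pi/2$, whose circular order is constant on $X$. So $2\pi a_p(R)$ is a fixed rational linear combination of $\pi$ and the angles $\alpha_q$.

The next lemma shows that many players receive independent combinations, whatever the circular order is.

**Lemma 10.** *There is a set $Y_R$ of $\lfloor m/2\rfloor-1$ players such that the functions $a_p(R)$, $p\in Y_R$, are linearly independent over $\mathbb R$ modulo constants.*

*Proof.* For $q\ne p,q_0$, let $J_{pq}$ be the coefficient of $\alpha_q$ in (7). Let $\ell_q^+$ and $\ell_q^-$ count the points strictly to the left and to the right of the directed line from the origin through $q$.

Increase $\alpha_q$ by a small amount $\tau$. Then $q$ joins $B(\theta)$ on an arc of length $\tau$ at $\alpha_q+\pi/2$, where the other members of $B(\theta)$ are the points on the left. It leaves $B(\theta)$ on an arc of length $\tau$ at $\alpha_q-\pi/2$, where the other members are the points on the right. Since $b$ is strictly decreasing,
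$$J_{pq}=\begin{cases}b(\ell_q^+)-b(\ell_q^++1)>0&\text{if $p$ is on the left,}\\ b(\ell_q^-+1)-b(\ell_q^-)<0&\text{if $p$ is on the right.}\end{cases}$$
We can therefore write
$$J_{pq}=\mu_q\operatorname{sgn}\sin(\alpha_p-\alpha_q)+\kappa_q,$$
where $\mu_q>0$, and neither $\mu_q$ nor $\kappa_q$ depends on $p$. By our numbering, there are signs $\eta_i=\pm1$ such that
$$\operatorname{sgn}\sin(\alpha_{q_i}-\alpha_{q_l})=\eta_i\eta_l\operatorname{sgn}(i-l).$$

Let $h=\lfloor m/2\rfloor$. Restrict $J$ to the rows $q_0,q_2,\dots,q_{2h-2}$ and the columns $q_1,q_3,\dots,q_{2h-1}$. Subtract the matrix with entries $\kappa_q$, which has rank at most 1. After rescaling rows and columns, we obtain the $h\times h$ matrix with $+1$ below the diagonal and $-1$ elsewhere.

This matrix is nonsingular. The differences of its consecutive rows are twice the first $h-1$ unit vectors, and its first row has a nonzero last entry. Hence the restriction of $J$ has $h-1$ independent rows, and we let $Y_R$ consist of their players. The claim follows because the angles $\alpha_{q_1},\dots,\alpha_{q_{m-1}}$ can be varied independently. ∎

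We now let $R$ vary. The number of pairs $(R,p)$ with $p\in Y_R$ is
$$M=\binom n{d-1}\left(\left\lfloor\frac{n-d+1}2\right\rfloor-1\right). \tag{8}$$

**Lemma 11.** *The $M$ functions $a_p(R)$, with $|R|=d-1$ and $p\in Y_R$, are algebraically independent over $\mathbb C(x)$.*

*Proof.* Suppose that a rational linear combination of them is constant. Write it as $\sum_RA_R$, where $A_R$ collects the terms of $R$. By (6) and (7), each $\partial A_R$ lies in $\mathbb R(x)\sqrt{\Delta_R}$. These square roots are linearly independent over $\mathbb C(x)$ by Lemma 3. So each $A_R$ is constant, and by Lemma 10 all coefficients are zero.

Now take the $M$ functions $2\pi i\,a_p(R)$ together with the $dn$ input coordinates. Separating real and imaginary parts shows that they too are linearly independent over $\mathbb Q$ modulo constants. Their Jacobian matrix has rank $dn$. By Theorem 4, they and their exponentials generate a field of transcendence degree at least $M+2dn$.

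By (6) and (7), each $e^{2\pi ia_p(R)}$ is algebraic. So this field is algebraic over the field generated by the $a_p(R)$, the coordinates, and the exponentials of the coordinates. These are exactly $M+2dn$ functions, and they must therefore be algebraically independent over $\mathbb C$. ∎

**Corollary 12.** *In Case 1, a $C^{d-1}$ circuit of arity $k$ that outputs all Shapley values on a set of positive measure has size at least $M/\big(\binom{k+d-1}{d-1}-1\big)$, with $M$ as in (8).*

*Proof.* Choose a ball $X$ in which the set has positive measure. By (4) and Lemma 9, each $D_R\phi(p)$ is a nonzero algebraic multiple of $a_p(R)$ plus an algebraic function. By Lemma 11, the $M$ derivatives with $p\in Y_R$ are algebraically independent. Apply Theorem 6(a) with $r=d-1$. ∎

### 4.3 Handling Case 2

In this case a single output is already hard.

**Lemma 13.** *In Case 2, fix any player $p$. A $C^d$ circuit of bounded arity that outputs $\phi(p)$ on a set of positive measure has size $\Omega(n^d/\log n)$. If the circuit is standard, it has size $\Omega(n^d)$.*

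*Proof.* Choose a ball $X$ in which the set has positive measure, and let $|T|=d$. By (2), the game $\gamma(T,\cdot)$ is the average of two games $g_{T,B}$, one for each side of the hyperplane through $T$.

By Lemma 1, $a_p(T)$ is a positive constant if $p\in T$. If $p\notin T$, then $p$ lies on exactly one side, and $a_p(T)$ is a negative constant. So (5) and Lemma 9 give
$$D_T\phi(p)=\rho_T\sqrt{\Delta_T}+\sigma_T,\qquad\rho_T,\sigma_T\in\mathbb R(x),\quad\rho_T\ne0.$$

Expand the products $\prod_{T\in I}D_T\phi(p)$ in terms of the products of square roots. The coefficient matrix is triangular with respect to inclusion of the families $I$, and its diagonal entries are nonzero. By Lemma 3, the products are linearly independent. Theorem 6(b), applied to these $\binom nd$ derivatives of order $d$, gives the first bound.

The field generated over $\mathbb C(x)$ by the derivatives of $\phi(p)$ contains every $\sqrt{\Delta_T}$. So Lemma 3 and Theorem 7 give the second bound. ∎

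### 4.4 A Matching Algorithm

Like Cabello and Chan [3], we decompose $v$ into games $g_{F,B}$ and accumulate their values in an arrangement. Formula (2) involves only one half-space at a time, so the convolutions of [16] are not needed.

**Lemma 14.** *For points in general position, the standard machine computes all Shapley values of any game (1) in $O(n^d)$ time.*

*Proof.* By linearity we treat each $V_j$ separately. For $V_0$, every value is $1/n$.

For $o\in F$, let $\mathcal A(F)$ be the arrangement in $F^\perp$ of the hyperplanes $\langle\nu,q-o\rangle=0$ with $q\notin F$. On each open cell $C$, the set $B(F,\nu)$ is a fixed set $B(C)$. For $1\le j\le d-1$, equations (2) and (3) give
$$V_j=\sum_{|F|=j+1}\ \sum_{C\text{ a cell of }\mathcal A(F)}\operatorname{vol}(F)\,\angle C\cdot g_{F,B(C)}. \tag{9}$$
The volume $V_d$ has the same expansion as $V_{d-1}$, with $\angle C$ replaced by $\langle\nu,o\rangle/d$ for the unit vector $\nu$ of the ray $C$. This is the signed decomposition into pyramids over the facets. When $|S|=d$, the two terms cancel.

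Given the weight of a term and the number $|B(C)|$, Lemma 1 yields two numbers in constant time. One is added directly to each player of $F$. The other, which we call $z(C)$, must be added to every player of $B(C)$. Put $z(C)=0$ if $B(C)$ is empty.

*Suppose that $j\le d-3$.* Then $\mathcal A(F)$ is a central arrangement in dimension $d-j\ge3$, and it can be built in $O(n^{d-j-1})$ time [4, 5]. Its cells are pointed, and each ray lies on exactly $d-j-1$ hyperplanes. So its barycentric subdivision has $O(n^{d-j-1})$ simplicial cones, from which we obtain all the angles $\angle C$.

Take a spanning tree of the adjacency graph of the cells, with root $C_0$. Label each edge by the point whose hyperplane it crosses. One traversal gives all the numbers $|B(C)|$. Telescoping along the tree paths gives
$$\sum_{C:\,p\in B(C)}z(C)=\mathbf 1[p\in B(C_0)]\sum_Cz(C)+\sum_{e\text{ labeled }p}\pm\sum_{C\text{ below }e}z(C),$$
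where the sign records whether $p$ enters or leaves $B$ along $e$. Subtree sums evaluate this for all $p$ in $O(n^{d-j-1})$ total time. There are $O(n^{j+1})$ sets $F$, so the time is $O(n^d)$.

*Suppose that $j\ge d-2$.* We first obtain the circular order of the rays in each planar arrangement $\mathcal A(R)$ with $|R|=d-1$. For $d\ge3$, the arrangement $\mathcal A(Q\cup\{r\})$ with $|Q|=d-2$ is the restriction of $\mathcal A(Q)$ to the plane of $r$. Building every $\mathcal A(Q)$ takes $O(n^{d-2}\cdot n^2)$ time. For $d=2$, the orders come from the dual line arrangement in $O(n^2)$ time [4].

For $j=d-2$, the terms of (9) are the cells of the arrangements $\mathcal A(R)$. For $j\ge d-1$, they are the rays of these arrangements. Each such term occurs for $d$ sets $R$, so we divide its weight by $d$. In both situations, the terms with $p\in B(C)$ form a circular interval around $R$. One rotation gives the counts $|B(C)|$, and prefix sums handle all players in $O(n)$ time per $R$. ∎

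Combining Corollary 12, Lemma 13 and Lemma 14, we obtain our main theorem.

**Theorem 15.** *Fix $d\ge2$ and a game $v=\sum_j\lambda_jV_j$. Consider the exact computation of Shapley values for $n$ points of $\mathbb R^d$ in general position.*

*(a) Suppose that $\lambda_j\ne0$ for some $1\le j\le d-1$. Then computing all values on the standard machine has complexity $\Theta(n^d)$.*

*(b) If such a $j$ has $d-j$ even, computing all values costs $\Omega(n^d)$ on every $C^{d-1}$ machine of bounded arity.*

*(c) If such a $j$ has $d-j$ odd, computing any one value costs $\Omega(n^d)$ on the standard machine, and $\Omega(n^d/\log n)$ on every $C^d$ machine of bounded arity.*

*The lower bounds hold for almost every input. Their constants depend only on $d$ and the arity.*

The mean width in 3-D is $V_1/2$, so (8) gives an explicit answer to our question.

**Corollary 16.** *For almost every set of $n$ points in 3-D, a $C^2$ machine of arity 2 needs at least*
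$$\frac15\binom n2\left(\left\lfloor\frac n2\right\rfloor-2\right)=(1-o(1))\frac{n^3}{20}$$
*operations to compute all Shapley values for mean width exactly. For any fixed arity, it needs $\Omega(n^3)$.*

## 5 Discussion

We have determined the complexity of exact Shapley values on the standard machine for every continuous rigid-motion-invariant valuation, apart from combinations of the volume and the constant.

For $d\ge3$, smoothness of the gates cannot be weakened to continuity. By Kolmogorov's theorem [8], every continuous function on $[0,1]^m$ has the form
$$\sum_{l=0}^{2m}g_l\Big(\sum_{i=1}^m\psi_{li}(x_i)\Big),$$
with continuous $g_l$ and with continuous $\psi_{li}$ that do not depend on the function. Shapley values are continuous in the input. Taking $m=dn$ and sharing the inner sums, we obtain all $n$ values on the unit cube with $O(n^2)$ continuous gates of arity at most 2.

Irrational inputs are not essential when the machine has only finitely many circuits of each size for each $n$. An example is a program with two-way branches and no floor function. If such a machine has cost at most $s$ on all rational inputs of a ball $X$, then one circuit of size at most $s$ is correct on a somewhere dense set. By continuity, it is correct on an open set. So our bounds also hold for such machines in the worst case over rational inputs, with no bound on their length.

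Three questions remain open.

1. Can the logarithm in Theorem 15(c) be removed for arbitrary smooth gates?
2. Does a single Shapley value for mean width in 3-D need cubic time? Our proof of Case 1 uses linearly many outputs.
3. What is the complexity for volume? Its Shapley values are piecewise polynomial with rational coefficients, so their derivatives contain neither angles nor square roots, and a different method is needed.
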